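# Sharp Rates and a Limit Law for Lipschitz Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the lex-minimizer of Kyng, Rao, Sachdeva and Spielman recovers a smooth function from $N$ random labels, on a graph that finely samples a $d$-dimensional manifold. For every nonconstant smooth target, the maximum error has order $(\log N/N)^{4/(3d-1)}$. This is polynomially smaller than the rate $N^{-1/d}$ associated with Lipschitz extension. At a nondegenerate point, the error multiplied by $N^{4/(3d-1)}$ converges in distribution to an explicit multiple of a positive random variable that depends only on $d$.

We also determine the number of labels needed by $p$-Laplacian learning on the flat torus with unlimited unlabeled data, up to one logarithm and uniformly in $p\ge d+1$. When $d\ge4$, the lex-minimizer needs polynomially fewer labels than any fixed $p$.

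## 1 Introduction

Suppose that the vertices of a graph are data points on a $d$-dimensional manifold, and that edge lengths record distances between nearby points. We observe a function $f$ at $N$ vertices and must predict it everywhere else. Kyng, Rao, Sachdeva and Spielman (2015) proposed to use the *lex-minimizer*, the extension of the labels whose sorted list of edge gradients is lexicographically smallest. It is the limit of the $p$-Laplacian minimizers as $p\to\infty$. They gave fast algorithms for it and expected it to interpolate smooth functions well.

We ask how well. Any extension with the least Lipschitz constant has error at most a constant times the distance to the nearest label, which is about $N^{-1/d}$. The nearest neighbor rule has the same guarantee. So this bound gives no reason to minimize anything beyond the largest gradient, or to prefer one value of $p$ to another.

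The lex-minimizer does better than this bound. Along the line through a label in the direction of $\nabla f$, a cone with its apex at the label agrees with $f$ to first order, and off that line it loses only quadratically. One label can therefore give accuracy $\varepsilon$ throughout a tube of length $\varepsilon^{1/2}$ and width $\varepsilon^{3/4}$. Such a tube has volume $\varepsilon^{(3d-1)/4}$. This suggests the exponent
$$\gamma=\frac{4}{3d-1},$$
which we show to be exact.

### 1.1 Contributions

We begin with an error bound that holds on every weighted graph (Section 3). We then prove the following results.

**Uniform error:** For every nonconstant $C^3$ target, the maximum error with random labels has order $(\log N/N)^{\gamma}$. No placement of the labels improves on the order $N^{-\gamma}$ (Section 4).

**Limit law:** The rescaled error at a point has a limiting distribution. The manifold, the target and the label density enter only through an explicit scalar factor, and the graph does not enter at all. This gives the leading term of the expected $l_1$ error (Section 5).

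**The choice of $p$:** For $d\ge3$ and $p\ge d+1$, continuum $p$-Laplacian learning on the flat torus needs
$$\varepsilon^{-(d-1)}\min\{p,\varepsilon^{-1/2}\}^{-(d-3)/2}$$
labels to reach uniform error $\varepsilon$, up to a factor $O(\log(1/\varepsilon))$ (Section 6). The lex-minimizer attains the smallest value of this expression, $\varepsilon^{-(3d-1)/4}$.

The lower bounds hold for each individual target, and not only for a worst-case one. Our results concern exact labels and plentiful unlabeled data. We do not claim optimality among all estimators: local polynomial methods, which use coordinates on the manifold, attain $(\log N/N)^{2/d}$ for $C^2$ targets (Bauer et al., 2017). The lex-minimizer sees only edge lengths and has no parameter to tune.

### 1.2 Relation to Prior Work

Calder (2019a) and Roith and Bungert (2023) proved that Lipschitz learning has a continuum limit as the number of unlabeled points grows. Bungert, Calder and Roith (2023, 2024) gave rates for that convergence. These results compare the graph solution with a continuum extension of the same labels. We compare it with the function that produced the labels.

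Calder, Slepčev and Thorpe (2020) let the number of labels grow in $2$-Laplacian learning. Their error bounds are no smaller than $N^{-1/d}$. To our knowledge, no exponent better than $1/d$ was known for the lex-minimizer when $d\ge2$, and no limit law.

El Alaoui et al. (2016) and Slepčev and Thorpe (2019) identified the continuum limit of $p$-Laplacian learning, which degenerates for $p\le d$. El Alaoui et al. recommend $p=d+1$ because it retains the most information about the density of the unlabeled points. Our results quantify the cost of that choice when the density is uniform.

Several of our tools are borrowed. Comparison with cones is due to Crandall, Evans and Gariepy (2001), and Bungert, Calder and Roith use it on graphs. Passing to maxima and minima over balls is the device of Armstrong and Smart (2010). The random walk in Appendix B is a two-instance version of the tug-of-war of Peres, Schramm, Sheffield and Wilson (2009). Radial barriers for $p>d$ are classical, and Calder (2019b) applies them to learning. The capacity count in Appendix C follows the intuition of Cioranescu and Murat (1982).

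## 2 Notation and Basic Definitions

**Lex-minimizers.** Let $G=(V,E,\ell)$ be a finite connected graph with positive edge lengths and shortest-path metric $\operatorname{dist}_G$. Values are given on a nonempty set $X\subseteq V$ of *labels*, and $v$ denotes their lex-minimal extension. We use the *max-min gradient averaging* property (Kyng et al., 2015, Theorem 3.10): for every $x\notin X$,
$$\max_{(x,y)\in E}\frac{v(y)-v(x)}{\ell(x,y)}=\max_{(x,y)\in E}\frac{v(x)-v(y)}{\ell(x,y)}. \tag{1}$$
This property is symmetric under $v\mapsto -v$, so every upper bound below has a matching lower bound.

**Manifolds and targets.** $M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$. The target is $f\in C^3(M)$, and $K$ is its Lipschitz constant. We write $g=|\nabla f|$. Where $g\neq0$, we let
$$\kappa=\nabla^2f(\nabla f,\nabla f)/g^2$$
be the second derivative of $f$ in the direction of its gradient. *Random labels* are $N$ independent samples from a positive Lipschitz probability density $\rho$ on $M$.

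**Accurate graphs.** A graph with $V\subset M$ is *$\eta$-accurate* if

- every point of $M$ is within distance $\eta$ of $V$,
- every edge has length at most $\eta$, and
- $|\operatorname{dist}_G-\operatorname{dist}_M|\le\eta$ on $V\times V$.

For example, take any finite $c\eta^2$-dense set and join the pairs at distance at most $\eta$ by edges of that length. Polynomially many random unlabeled points form such a set with high probability.

Our graphs always contain the labels, which carry the values of $f$. The *predictor* $u:M\to\mathbb R$ assigns to each point the value of $v$ at a nearest vertex.

**Conventions.** Balls are closed. For a function $w$, we write $w^r(x)$ and $w_r(x)$ for its maximum and minimum on the ball $B(x,r)$. A *cone* with apex $z$ and slope $b\ge0$ is a function $a+b\operatorname{dist}(z,\cdot)$. A vector in $\mathbb R^d$ is written $x=(x_1,x_\perp)$. Positive constants $c,C$ may depend on $M,f,\rho$ and may change from line to line.

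## 3 Basic Properties of Lex-Minimizers

For $S\subseteq V$, let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$.

**Lemma 3.1.** *Let $\varphi$ be a cone for $\operatorname{dist}_G$ with apex $z$. If $v\le\varphi$ on $\{z\}\cup(S\cap X)\cup\partial S$, then $v\le\varphi$ on $S$.*

**Proof.** By taking a limit, we may assume that the slope $b$ is positive. Suppose that $v-\varphi$ has a positive maximum on $S\cup\partial S$. Among the maximizers, choose $x$ with $v(x)$ largest. Then $x\in S\setminus X$ and $x\ne z$.

Along the first edge of a shortest path from $x$ to $z$, the function $v$ decreases with slope at least $b$. By (1), it increases with slope at least $b$ toward some neighbor of $x$. That neighbor is also a maximizer and has a larger value of $v$, a contradiction. ∎

The next theorem says that the error is small if every vertex lies in a nearly steepest direction from some label. The label need not be close.

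**Theorem 3.2.** *Let $G$ be any connected weighted graph, let $f:V\to\mathbb R$ supply the label values, and let $\varepsilon\ge0$. Suppose that for each $x\notin X$ there is a cone $\varphi$ with apex $y\in X$ such that*
$$\varphi(x)\le f(x)+\varepsilon\quad\text{and}\quad f\le\varphi\ \text{ on } S\cup\partial S,$$
*where $S=\{z:\operatorname{dist}_G(y,z)<2\operatorname{dist}_G(y,x)\}$. Then $v\le f+2\varepsilon$.*

**Proof.** Suppose $m=\max(v-f)$ is positive and attained at $x$. The cone
$$\varphi+\frac{m\operatorname{dist}_G(y,\cdot)}{2\operatorname{dist}_G(y,x)}$$
is at least $f=v$ on $S\cap X$, and at least $f+m\ge v$ on $\partial S$. Lemma 3.1 gives $f(x)+m\le f(x)+\varepsilon+m/2$. ∎

We will also need Lemma 3.1 for the predictor on $M$. The proof is in Appendix A.

**Lemma 3.3.** *On an $\eta$-accurate graph, $|u(x)-u(x')|\le K\operatorname{dist}_M(x,x')+CK\eta$. Moreover, let $\varphi$ be a cone for $\operatorname{dist}_M$ with apex $z$ and slope $b$. Suppose $u\le\varphi$ at $z$, at the labels in $B(z,r)$, and at all points at distance $r$ from $z$. Then $u\le\varphi+C(K+b)\eta$ on $B(z,r)$.*

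## 4 The Uniform Error

**Theorem 4.1.** *Let $f$ be nonconstant and $N$ sufficiently large. With probability at least $1-N^{-10}$ over $N$ random labels, every $\eta$-accurate graph satisfies*

*(a) $\|u-f\|_\infty\le C\big((\log N/N)^\gamma+\eta\big)$, and*

*(b) $\|u-f\|_\infty+\eta\ge c(\log N/N)^\gamma$.*

*For every set of $N$ labels, every $\eta$-accurate graph satisfies*

*(c) $\|u-f\|_\infty+\eta\ge cN^{-\gamma}$.*

**Proof of (a).** We may assume $\eta\le1$. Put $r=(C_0\log N/N)^{\gamma/2}$. For $x\in M$ and a unit tangent vector $\nu$ at $x$, consider the tube
$$\{\exp_x(-s\nu+q):\ r/2\le s\le r,\ q\perp\nu,\ |q|\le r^{3/2}\}.$$
Its volume is at least $cr^{(3d-1)/2}=cC_0\log N/N$. Each tube contains one of $N^{O(1)}$ fixed tubes of half the size, obtained from an $r^2$-net of pairs $(x,\nu)$. For large $C_0$, a union bound shows that every tube contains a label with probability at least $1-N^{-11}$.

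Given $x\in V\setminus X$, take $\nu$ in the direction of $\nabla f(x)$, or arbitrarily if $g(x)=0$. Let $y$ be a label in the tube. Then $D=\operatorname{dist}_M(x,y)\le s+r^2$, and Taylor's theorem gives
$$f(y)\le f(x)-g(x)D+Cr^2.$$
The set $S\cup\partial S$ of Theorem 3.2 lies in a ball of radius $C(r+\eta)$ about $y$. On that ball, $|\nabla f|\le b:=g(x)+C(r+\eta)$. So the cone $\varphi=f(y)+b\eta+b\operatorname{dist}_G(y,\cdot)$ dominates $f$ on $S\cup\partial S$, and $\varphi(x)\le f(x)+C(r^2+\eta)$.

Theorem 3.2, applied to $f$ and to $-f$, bounds the error at the vertices. Passing to other points of $M$ adds at most $K\eta$. ∎

Parts (b) and (c) are proved in Appendix A. The reason behind them is that $u$ cannot follow the curvature of $f$ along a tube that contains no label.

## 5 The Limit Law

At points where $g\ne0$, define
$$\Psi=\operatorname{sign}(\kappa)\left(\frac{|\kappa|^{d+1}\,g^{2d-2}}{\rho^4}\right)^{1/(3d-1)},$$
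and set $\Psi=0$ elsewhere. Let $u_N$ be the predictor from $N$ random labels on an $\eta_N$-accurate graph, where $\eta_N\le N^{-5\gamma/4}$. The graph may be random and may depend on the labels.

**Theorem 5.1.** *For each $d\ge2$ there is a random variable $Z_d$, with $Z_d>0$ almost surely and $\mathbb EZ_d<\infty$, that has the following property. For all $M,f,\rho$ and graphs as above, and every $x$ with $g(x)\ne0$ and $\kappa(x)\ne0$,*
$$N^{\gamma}\big(u_N(x)-f(x)\big)\longrightarrow\Psi(x)\,Z_d\qquad\text{in distribution.}$$
*The Wasserstein-1 distance between the two laws is $O(N^{-c_d})$ for some $c_d>0$.*

In particular, the leading error has a definite sign. The lex-minimizer overestimates $f$ where $f$ is convex in the direction of its gradient, and underestimates it where $f$ is concave in that direction. No other entry of the Hessian matters.

**Corollary 5.2.** *Suppose $\operatorname{vol}\{|\nabla^2f(\nabla f,\nabla f)|\le s\}=O(s^a)$ for some $a>0$. This holds, for example, when $M$ and $f$ are real analytic and $f$ is nonconstant. Then*
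$$N^\gamma\ \mathbb E\int_M|u_N-f|\longrightarrow\mathbb E[Z_d]\int_M|\Psi|.$$

We outline the argument here and give the proofs in Appendix B. We stretch a neighborhood of $x$ so that the tubes have unit size. The labels then resemble a Poisson process, and $f$ becomes a steep linear function plus $t^2/2$, where $t$ is the coordinate along the gradient.

The difficulty is that the lex-minimizer depends on all the labels, and we must show that distant ones have little influence. We take two instances whose stretched labels agree in a large box, and play one game of tug-of-war in both at once. The difference between their errors is nearly a submartingale, and it is small near a label.

It remains to show that the game reaches a label. Until it does, any decrease in the slope seen by the maximizing player produces an equal gain in the submartingale. When $\kappa>0$, that slope must decrease whenever $t$ makes a long excursion downward. Since the submartingale is bounded, the game cannot last long.

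## 6 Comparison with $p$-Laplacian Minimizers

In this section $M=\mathbb R^d/\mathbb Z^d$ and $d\ge3$. For $p\ge d+1$, let $u_{(p)}$ minimize $\int|\nabla u|^p$ among the functions in $W^{1,p}$ that agree with $f$ on $X$. This is the continuum problem associated with uniformly distributed unlabeled data. Define
$$N_*(\varepsilon,p)=\varepsilon^{-(d-1)}\min\{p,\varepsilon^{-1/2}\}^{-(d-3)/2}.$$

**Theorem 6.1.** *Let $f$ be nonconstant. There are $c,C,\varepsilon_0>0$, independent of $p$, such that the following hold for all $p\in[d+1,\infty)$ and $\varepsilon<\varepsilon_0$.*

*(a) With at least $CN_*\log(1/\varepsilon)$ uniformly random labels, $\|u_{(p)}-f\|_\infty\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(b) Every label set for which $\|u_{(p)}-f\|_\infty\le\varepsilon$ has at least $cN_*$ points.*

Thus every fixed $p$ has error exponent $1/(d-1)$. This equals $\gamma$ when $d=3$ and is smaller when $d\ge4$. No choice of $p$ improves on $\gamma$, even if it depends on $N$.

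Sinop and Grady (2007) choose among the minimal Lipschitz extensions by minimizing the $2$-Laplacian energy. Kyng et al. considered the lex-minimizer the more natural choice. For $d\ge4$, it is also the more accurate one.

**Proposition 6.2.** *Let $f$ be nonconstant, and let $w$ minimize $\int|\nabla w|^2$ among the extensions of $f|_X$ with the least Lipschitz constant. Then $\|w-f\|_\infty\ge c|X|^{-1/(d-1)}$.*

Both results are proved in Appendix C.

**Conclusion.** Minimizing the gradients in lexicographic order improves the statistical rate of Lipschitz extension. In the setting studied here, it is also as good as any $p$-Laplacian method, up to a logarithm. We do not know the law of $Z_d$ explicitly, or the least amount of unlabeled data for which the limit law holds.

## A Proofs for Sections 3 and 4

**Proof of Lemma 3.3.** For labels $y,y'$ we have $|f(y)-f(y')|\le K\eta+K\operatorname{dist}_G(y,y')$. Lemma 3.1 with $S=V$ and apex $y$, applied to $\pm v$, gives
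$$|v(x)-f(y)|\le K\eta+K\operatorname{dist}_G(x,y)$$
for every vertex $x$. A second application, with apex $x$, gives $|v(x)-v(x')|\le K\eta+K\operatorname{dist}_G(x,x')$. The first claim follows.

Consequently, $u-\varphi$ changes by at most $C(K+b)\eta$ between points at distance $O(\eta)$. Let $z'$ be a vertex nearest to $z$, and let $S=V\cap B(z,r)$. Every vertex of $\partial S$ is within $2\eta$ of a point at distance $r$ from $z$. So Lemma 3.1 applies to the cone $\varphi(z)+C(K+b)\eta+b\operatorname{dist}_G(z',\cdot)$, and proves the second claim on $S$. Every point of the ball is within $\eta$ of $S$ or of a point at distance $r$ from $z$, so the claim holds on the whole ball. ∎

**Proof of Theorem 4.1(b) and (c).** There is a point with $g>0$ and $\kappa<0$. Otherwise $g$ would be nondecreasing along the gradient flow, and $f$ would be unbounded. So there is a ball $B_0$ on which $g\ge c_0$ and $\kappa\le-c_0$, for some $c_0>0$. Uniformly on $B_0$,
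$$f^r=f+gr+\tfrac12\kappa r^2+O(r^3),$$
because the maximizing direction is within angle $O(r)$ of $\nabla f$.

Suppose $\|u-f\|_\infty+\eta\le\varepsilon$ with $\varepsilon$ small, and put $h=A\sqrt\varepsilon$ for a large constant $A$. For $x\in B_0$,
$$2u^h(x)-u(x)-u^{2h}(x)\ge(c_0A^2-4)\varepsilon-O(h^3). \tag{2}$$
Consider the cone with apex $x$ that equals $u(x)$ at $x$ and $u^{2h}(x)$ at distance $2h$. Its slope is $g(x)+O(\sqrt\varepsilon)$. If it dominated $u$ at all the labels in $B(x,2h)$, then Lemma 3.3 would bound the left side of (2) by $C\eta$, with $C$ independent of $A$. This contradicts (2). Hence some label $y$ satisfies
$$\operatorname{dist}_M(x,y)\le2h,\qquad f(y)-f(x)\ge g(x)\operatorname{dist}_M(x,y)-C\varepsilon. \tag{3}$$

Write $y=\exp_x\zeta$, with the first axis along $\nabla f(x)$. Then (3) gives $|\zeta|-\zeta_1\le C\varepsilon$, and so $|\zeta_\perp|\le C\varepsilon^{3/4}$. For fixed $x$, the points $y$ satisfying (3) therefore have volume at most $C\varepsilon^{1/2+3(d-1)/4}=C\varepsilon^{1/\gamma}$.

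Since $g(y)=g(x)+O(h)$, the same calculation at $y$ gives the same bound on the volume of the points $x\in B_0$ that satisfy (3) for fixed $y$. Thus $\operatorname{vol}(B_0)\le CN\varepsilon^{1/\gamma}$, which proves (c).

For (b), take $\varepsilon=c(\log N/N)^\gamma$ with $c$ small. Choose at least $N^{2/3}$ points $x\in B_0$ at mutual distances greater than $4h$. This is possible because $d\gamma/2>2/3$. Their sets (3) are disjoint, and each is free of labels with probability at least $N^{-1/2}$. Occupancy indicators of disjoint sets are negatively associated (Dubhashi and Ranjan, 1998). So the probability that all of them contain labels is at most $\exp(-N^{1/6})$. ∎

## B Proof of the Limit Law

### B.1 Coordinates

Replacing $f$ by $-f$ changes the sign of $\kappa$, so it suffices to treat $\kappa>0$. Fix $A>0$. An *instance of size $n$* consists of $M,f,\rho$, a base point $x_0$ at which $g,\kappa\ge(\log n)^{-A}$, a set of $n$ labels, and an $n^{-5\gamma/4}$-accurate graph. It is *good* if the bound of Theorem 4.1(a) holds.

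We consider instances with sizes in $[N,2N]$, for large $N$. The notation $\widetilde O$ hides powers of $\log N$. Implicit constants may depend on $A,M,f,\rho$, but not on the base point, the labels or the graph. Define $\beta>0$ by $32^{-\beta}=255/256$, and set
$$\lambda=N^{\gamma/2},\quad\delta=\lambda^{-1/(100d)},\quad R=\delta^{-6}\le\lambda^{0.03},\quad\sigma=\lambda^{-1/3},\quad\omega=\delta^{\beta/4}.$$

For an instance of size $n$, define a length $L$, a width $w$ and a height $H$ by
$$H=\kappa L^2,\qquad w^2=HL/g,\qquad n\rho Lw^{d-1}=1,$$
where $g,\kappa,\rho$ are evaluated at $x_0$. Solving gives $H=\Psi(x_0)n^{-\gamma}$. Put $\Lambda=gL/H$. Up to powers of $\log N$, the quantities $\Lambda$, $1/L$ and $H^{-1/2}$ all equal $\lambda$.

Identify $\xi\in\mathbb R^d$, for $|\xi|\le5R\Lambda$, with the point $\exp_{x_0}(H\xi/g)$, taking the first axis along $\nabla f(x_0)$. In these coordinates let
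$$U=\frac{u-f(x_0)}H,\qquad F=\frac{f-f(x_0)}H,\qquad W=U-F.$$
The *scaled coordinates* $(t,y)$ of $\xi$ are defined by $\xi=(\Lambda t,\sqrt\Lambda\,y)$. They describe the point $\exp_{x_0}(Lt,wy)$. The *scaled distance* between two points is $\max\{|t-t'|,|y-y'|\}$. Let $Q=\{|t|,|y|\le2R\}$.

A good instance has three properties.

**(F1)** We have $\nabla F(0)=e_1$, $\partial_{11}F(0)=\Lambda^{-2}$, $|\nabla^2F|=\widetilde O(\lambda^{-2})$ and $|\nabla^3F|=\widetilde O(\lambda^{-4})$. Hence $\nabla F=e_1+\widetilde O(R/\lambda)$, and on $Q$,
$$F=\xi_1+t^2/2+O(\sigma),\qquad\Lambda|\nabla F|=\Lambda+t+O(\sigma).$$

**(F2)** $W$ vanishes at the labels, and $|W|=\widetilde O(1)$.

**(F3)** Suppose a Euclidean cone of slope at most $3$ dominates $U$ at its apex, on a sphere about its apex, and at the labels inside that sphere. Then it dominates $U-\sigma/2$ inside the sphere. The same holds for $-U$.

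The first property follows from the chain rule and Taylor's theorem, and the second from goodness. For the third, the Euclidean and Riemannian distances in the chart differ by a factor $1+O(R^2L^2)$. In the units of $\xi$, this is an additive error of $\widetilde O(R^3/\lambda)$. By Lemma 3.3, $U$ is $\widetilde O(1)$-Lipschitz up to an additive error $O(\eta/H)=\widetilde O(\lambda^{-1/2})$. So both the hypothesis and the conclusion of that lemma transfer between the two metrics with error $\widetilde O(\lambda^{-1/2})\le\sigma/2$.

### B.2 Continuity of the Error

A cone with its apex at a label bounds $W$ from above only on the uphill side of that label. The next lemma uses a second cone to carry the bound to all sides.

**Lemma B.1.** *Let $P$ be a function on $B(0,r)\subset\mathbb R^d$ that satisfies the cone comparison of (F3) from above, for slopes at most $2$ and with error $\sigma$. Let $0\le J\le r$ and $\zeta\ge0$. Suppose that $P(0)\le0$, that $P(x)\le x_1+\zeta$ at the labels, and that*
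$$P(x)\le x_1+J+\frac{|x_\perp|^2}{2r}\quad\text{on }B(0,r). \tag{4}$$
*Then (4) also holds with $r/32$ in place of $r$ and $\frac{255}{256}J+\zeta+2\sigma$ in place of $J$.*

**Proof.** On the sphere $|x|=r$ we have $x_1+|x_\perp|^2/(2r)\le r$. Comparison with a cone at the origin gives
$$P(x)\le\zeta+\sigma+(1+J/r)|x|\quad\text{on }B(0,r). \tag{5}$$

Let $|z|\le r/32$. Put $s=r/8$, $q=|z_\perp|$ and $a=z-se_1$. Consider $x$ with $|x-a|=2s$, and let $\Delta=2s-(x-a)_1$. Then
$$|x|\le4s,\qquad|x_\perp|^2\le2q^2+8s\Delta.$$
If $\Delta\le s/4$, then $x_1=z_1+s-\Delta\ge s/2$, so $|x|-x_1\le|x_\perp|^2/s$. Otherwise $|x|-x_1\le8s\le32\Delta$. Thus (4) and (5) give, respectively,
$$P(x)-x_1\le J+\frac\Delta2+\frac{q^2}{8s},\qquad P(x)-x_1\le\frac J2+32\Delta+\frac{2q^2}s+\zeta+\sigma.$$
Average these with weights $63/64$ and $1/64$. Since $x_1+\Delta=a_1+2s$, we obtain
$$P(x)\le a_1+2s+\tfrac{127}{128}J+q^2/s+\zeta+\sigma.$$
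So the cone
$$a_1+J+q^2/s+\zeta+\sigma+\Big(1-\frac J{256s}\Big)|x-a|$$
dominates $P$ on this sphere. It dominates $P$ at $a$ by (4). It is at least $x_1+\zeta$ inside the sphere, so it also dominates $P$ at the labels there. Comparison at $z$ gives
$$P(z)\le z_1+\tfrac{255}{256}J+\zeta+2\sigma+8q^2/r.$$
Since $8/r\le1/(2\cdot r/32)$, the lemma follows. ∎

**Lemma B.2.** *In a good instance, if $\xi,\xi'\in Q$ have scaled distance at most $3\delta^{1/3}$, then $|W(\xi)-W(\xi')|\le\omega$.*

**Proof.** Write $W_+=\max\{W,0\}$ and let
$$P(x)=\frac{U(\xi'+x)-F(\xi')-W_+(\xi')}{|\nabla F(\xi')|},$$
with the axes for $x$ rotated so that the first is along $\nabla F(\xi')$. Then $P(0)\le0$. For some $B=\widetilde O(1)$, we have $P\le x_1+B$ on $B(0,\Lambda)$, and $P\le x_1+B|x|^2/\Lambda^2$ at the labels.

Apply Lemma B.1 repeatedly, with $r_k=32^{-k}\Lambda$, $\zeta_k=32^{-2k}B$ and $J_0=B$. This gives (4) at radius $r_k$ with
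$$J_k\le CB\,32^{-\beta k}+512\sigma.$$
Stop at the last $k$ for which $r_k\ge4\delta^{1/3}\Lambda$. The condition $J_k\le r_k$ holds throughout.

The vector $x=\xi-\xi'$ has $|x|\le r_k$. The rotation has angle $\widetilde O(R/\lambda)$, so $|x_\perp|\le4\delta^{1/3}\sqrt\Lambda$. Also, $F(\xi)$ differs from the value of the tangent plane at $\xi'$ by $\widetilde O(\delta^{2/3})$. Therefore
$$W(\xi)\le W_+(\xi')+\widetilde O(\delta^{\beta/3}).$$
Exchanging $\xi$ and $\xi'$ shows that $W_+$ changes by $\widetilde O(\delta^{\beta/3})$ between them. The same argument for $-U$ handles the negative part of $W$. ∎

### B.3 Coupling Two Instances

Let $h=\delta\Lambda$. For $q\in\mathbb R^{d-1}$ with $|q|\le1$, define a vector of length $h$ by
$$\operatorname{step}(q)=\Big(\sqrt{h^2-\Lambda|q|^2},\ \sqrt\Lambda\,q\Big).$$
Its first coordinate is $h-|q|^2/(2\delta)+O(\delta^{-3}/\Lambda)$. Call a point *free* if no label is within scaled distance $\delta^{1/3}/2$ of it.

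**Lemma B.3.** *In a good instance, let $\xi$ have $|t|,|y|\le R$.*

*(a) For $r\in\{h,2h\}$,*
$$U^r(\xi)=\xi_1+t^2/2+(r+rt/\Lambda)+W(\xi)+O(\omega),$$
$$U_r(\xi)=\xi_1+t^2/2-(r+rt/\Lambda)+W(\xi)+O(\omega).$$

*(b) There are $q,q'$ of norm at most $1$ with*
$$U^h(\xi+\operatorname{step}(q))=U^{2h}(\xi),\qquad U_h(\xi-\operatorname{step}(q'))=U_{2h}(\xi).$$

*(c) If $\xi$ is free, then at $\xi$,*
$$2U^h\le U+U^{2h}+2\sigma,\qquad2U_h\ge U+U_{2h}-2\sigma.$$

**Proof.** We prove the statements about maxima; those about minima are symmetric. On $B(\xi,2h)$, the tangent plane of $F$ at $\xi$ differs from $F$ by $\widetilde O(\delta^2)$ and from $U$ by $\widetilde O(1)$. Suppose that $|z|\le2h$ and
$$|\nabla F(\xi)|\,|z|-\nabla F(\xi)\cdot z=\widetilde O(1). \tag{6}$$
Then the component of $z$ orthogonal to $\nabla F(\xi)$ is $\widetilde O(\sqrt h)$. By (F1), so is its component orthogonal to $e_1$. Moving by $z$ therefore changes $t$ by at most $2\delta$ and $y$ by $\widetilde O(\sqrt\delta)$.

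If $\xi+z$ maximizes $U$ on $B(\xi,r)$, then $\nabla F(\xi)\cdot z\ge r|\nabla F(\xi)|-\widetilde O(1)$, which implies (6). Apply Lemma B.2 at this point for an upper bound on $U^r(\xi)$, and at $\xi+r\nabla F(\xi)/|\nabla F(\xi)|$ for a lower bound. We obtain
$$U^r(\xi)=F(\xi)+r|\nabla F(\xi)|+W(\xi)+O(\omega).$$
Now (F1) gives (a).

For $r=2h$, the maximizer has $|z|\ge h$ and $z_1>0$. So $hz/|z|=\operatorname{step}(q)$ for some $q$ with $|q|=\widetilde O(\sqrt\delta)$. The ball of radius $h$ about $\xi+\operatorname{step}(q)$ contains $\xi+z$ and lies in $B(\xi,2h)$. This proves (b).

For (c), take the cone with apex $\xi$ that equals $U(\xi)$ at $\xi$ and $U^{2h}(\xi)$ at distance $2h$. At a point $\xi+z$ of the ball, its value is at least $F(\xi)+|\nabla F(\xi)||z|-\widetilde O(1)$. A label at which it fails to dominate $U$ must therefore satisfy (6). There is no such label, because $\xi$ is free. Now apply (F3). ∎

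**Proposition B.4.** *Consider two good instances with sizes in $[N,2N]$, and mark the second by primes. If their labels in $Q$ have the same scaled coordinates, then $|W(0)-W'(0)|=O(\omega)$. Moreover, every good instance has $W(0)\ge-O(\omega)$.*

**Proof.** *The walk.* Start from $\xi_0=\xi_0'=0$. Let $s_0,s_1,\dots$ be independent uniform signs, and put $S_k=\sum_{j<k}s_j$. Set
$$\xi_{k+1}=\xi_k+s_k\operatorname{step}(q_k),\qquad\xi'_{k+1}=\xi'_k+s_k\operatorname{step}'(q_k).$$
If $s_k=1$, we take $q_k$ from Lemma B.3(b) for the maximum of $U$ at $\xi_k$. If $s_k=-1$, we take it for the minimum of $U'$ at $\xi_k'$. We run at most $\lfloor R\rfloor$ steps, so both walks stay in the region where Lemma B.3 applies.

The two walks have the same $y$-coordinate $y_k$. With $c_k=\sum_{j<k}s_j|q_j|^2/(2\delta)$, their first coordinates are $hS_k-c_k+O(\sigma)$ and $h'S_k-c_k+O(\sigma)$. In particular, both $t$-coordinates are $\delta S_k+\widetilde O(R/(\delta\lambda))$.

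Let $\tau$ be the first time that $(\delta S_k,y_k)$ is within scaled distance $\delta^{1/3}$ of a label. If this has not happened by time $\lfloor R\rfloor$, set $\tau=\lfloor R\rfloor$ and say that the walk *fails*. Both $\xi_k$ and $\xi'_k$ are free for $k<\tau$.

Define
$$A_k=U^h(\xi_k)-h(S_k+1),\qquad A'_k=U'_{h'}(\xi'_k)-h'(S_k-1),$$
$$a_k=U^{2h}(\xi_k)-U^h(\xi_k)-h,\qquad b_k=U'_{h'}(\xi_k')-U'_{2h'}(\xi'_k)-h',$$
and $D_k=A_k-A'_k-2\delta^2S_k$. When we substitute Lemma B.3(a), the terms $-c_k+\delta^2S_k^2/2$ in $A_k$ and $A_k'$ cancel. This leaves
$$D_k=W(\xi_k)-W'(\xi'_k)+O(\omega),\qquad a_k=\delta^2S_k+O(\omega). \tag{7}$$

*The difference is nearly a submartingale.* Let $k<\tau$. If $s_k=1$, the choice of step and Lemma B.3(c) give
$$A_{k+1}-A_k=a_k,\qquad A'_{k+1}-A'_k\le U'(\xi'_k)-U'_{h'}(\xi'_k)-h'\le b_k+2\sigma.$$
If $s_k=-1$, they give
$$A'_{k+1}-A'_k=-b_k,\qquad A_{k+1}-A_k\ge U(\xi_k)-U^h(\xi_k)+h\ge-a_k-2\sigma.$$
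Thus we can write
$$D_{k+1}-D_k=s_k(a_k-b_k-2\delta^2)+g_k,\qquad g_k\ge-2\sigma. \tag{8}$$
The first term on the right has conditional mean zero. When $s_k=-1$, we have $g_k=A_{k+1}-A_k+a_k$.

*A loss of slope forces a gain.* We claim that for $k+1<\tau$,
$$a_{k+1}\ge a_k-(g_k+4\sigma). \tag{9}$$
If $s_k=1$, Lemma B.3(c) at $\xi_{k+1}$ gives
$$a_{k+1}\ge U^h(\xi_{k+1})-U(\xi_{k+1})-h-2\sigma\ge U^{2h}(\xi_k)-U^h(\xi_k)-h-2\sigma=a_k-2\sigma.$$
If $s_k=-1$, then $U^{2h}(\xi_{k+1})\ge U^h(\xi_k)$ by inclusion of balls, so
$$a_{k+1}\ge-(A_{k+1}-A_k)=a_k-g_k.$$
Both cases imply (9).

*The walk rarely fails.* The sum $\Gamma=\sum_{k<\tau}(g_k+4\sigma)$ has nonnegative terms. By (7), (8) and (F2),
$$\mathbb E\Gamma\le\mathbb ED_\tau-D_0+4\sigma R=\widetilde O(1).$$
By (7) and (9), $\Gamma\ge-\delta^2S_k-O(\omega)$ for every $k<\tau$.

If the walk fails, then either $S_k>-\delta^{-5/2}$ for all $k<\lfloor R\rfloor$, or $\Gamma\ge\delta^{-1/2}/2$. By the reflection principle, the first event has probability $O(\delta^{-5/2}/\sqrt R)=O(\delta^{1/2})$. By Markov's inequality, the second has probability $\widetilde O(\delta^{1/2})$.

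If the walk does not fail, Lemma B.2 and (7) give $D_\tau=O(\omega)$. In all cases $D_\tau=\widetilde O(1)$. So (8) yields
$$W(0)-W'(0)\le\mathbb ED_\tau+2\sigma R+O(\omega)=O(\omega).$$
Exchanging the two instances proves the first assertion.

*The sign.* Use the same instance twice, but replace the first function $U$ by $F$, so that its error is identically zero. The statements about maxima in Lemma B.3(a) and (b) hold for $F$ by the same proof.

For (c), let $\xi+z$ maximize $F$ on $B(\xi,h)$. The direction of $z$ is within angle $\widetilde O(h^{-1/2})$ of $e_1$. By (F1), $F$ is convex on the segment from $\xi$ to $\xi+2z$, and hence $2F^h\le F+F^{2h}$ at $\xi$. The argument above now gives $0-W(0)\le O(\omega)$. ∎

### B.4 Passing to the Limit

**Proof of Theorem 5.1.** In scaled coordinates, the random labels have intensity $1+\widetilde O(R/\lambda)$ on $Q$, which has volume $O(R^d)$. By Poisson approximation of the binomial distribution, their total variation distance from a unit Poisson process on $Q$ is at most
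$$O(R^{2d}/N)+\widetilde O(R^{d+1}/\lambda)\le\lambda^{-1/2}.$$
So any two random instances with sizes in $[N,2N]$ can be coupled to have the same labels in $Q$, except with probability $2\lambda^{-1/2}$.

Each instance is good except with probability $N^{-10}$. We have $|W(0)|=\widetilde O(1)$ in a good instance, and $|W(0)|=\widetilde O(\lambda^2)$ always. By Proposition B.4, the laws of $W(0)$ and $W'(0)$ are at Wasserstein-1 distance $O(\omega)=O(N^{-c_d})$.

Fix one choice of $M,f,\rho,x_0$ and graphs, and let $N$ vary. These distances are summable over dyadic $N$, so the laws of $W(0)$ form a Cauchy sequence. Let $Z_d$ have the limiting law, which has finite mean. Every other random instance of size $N$ can be compared with this one, so its law is also within $O(N^{-c_d})$ of the law of $Z_d$. Since
$$W(0)=N^\gamma\big(u_N(x_0)-f(x_0)\big)/\Psi(x_0),$$
it remains only to prove that $Z_d>0$.

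Consider a good instance. On $B(0,4\Lambda)$, the values of $g,\kappa,\rho$ vary by factors $1+o(1)$. Apply the last assertion of Proposition B.4 with each point of this ball as the base point, and with $A+1$ in place of $A$. This gives $W\ge-o(1)$ throughout the ball.

Fix $s\in(0,1)$ and let $z=s\Lambda e_1$. For $\xi\in B(z,2s\Lambda)$, put $\Delta=|\xi-z|+(\xi-z)_1$, so that $|y|^2\le4s\Delta$. Taylor expansion using (F1) gives
$$U(\xi)-\big(s\Lambda-|\xi-z|\big)\ge\Delta+t^2/2-o(1)(1+\Delta).$$
The right side is at least $s^2/2-o(1)$ in each of these cases:

- $\Delta\ge s^2$;
- $\xi=z$, where $t=s$;
- $\xi$ is on the boundary sphere and $\Delta<s^2$, where $t=-s+o(1)$.

All points of the ball with $\Delta<s^2$ lie in the cylinder $\{|t|\le3s,\ |y|\le2s^{3/2}\}$. If this cylinder contains no label, then (F3) for $-U$ gives $W(0)\ge s^2/2-o(1)$. Letting $N\to\infty$, we obtain
$$\mathbb P(Z_d\ge s^2/2)\ge\exp\big(-C_ds^{(3d-1)/2}\big).$$
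The right side tends to $1$ as $s\to0$. ∎

**Proof of Corollary 5.2.** Take $A=1/a$. The estimates above are uniform over the points where $g,|\kappa|\ge(\log N)^{-A}$. At those points,
$$N^\gamma\,\mathbb E|u_N-f|=|\Psi|\,\big(\mathbb EZ_d+o(1)\big).$$
The remaining set has volume $O(1/\log N)$. By Theorem 4.1(a), its contribution to the rescaled integral is $O((\log N)^{\gamma-1})=o(1)$. ∎

## C Proofs for $p$-Laplacian Minimizers

We lift all functions and labels periodically to $\mathbb R^d$ and write $u=u_{(p)}$. No constant in this appendix depends on $p$. Put $\theta=1/(p-1)\le1/d$. For $q\neq0$, let $\hat q=q/|q|$ and define
$$\mathcal A(q)=\theta I+(1-\theta)\hat q\hat q^{\mathsf T},\qquad\mathcal L\psi=\operatorname{tr}\big(\mathcal A(\nabla\psi)\nabla^2\psi\big).$$
Then $\Delta_p\psi=\operatorname{div}(|\nabla\psi|^{p-2}\nabla\psi)=\theta^{-1}|\nabla\psi|^{p-2}\mathcal L\psi$.

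The function $u$ is continuous, and it is $p$-harmonic off $X$. We use the comparison principle in the following form (Lindqvist, 2019, Chapter 2). Let $\Omega$ be bounded and open. Let $\psi$ be continuous on $\overline\Omega$, and $C^2$ on $\Omega\setminus X$ with $\nabla\psi\ne0$ and $\mathcal L\psi\le0$ there. If $\psi\ge u$ on $\partial\Omega\cup(X\cap\Omega)$, then $\psi\ge u$ on $\Omega$. The same holds with the inequalities reversed.

For $\alpha\in(0,1]$ and a chosen first axis, write $S=\operatorname{diag}(1,1/\alpha,\dots,1/\alpha)$ and $\|x\|_\alpha=|Sx|$. Put $\tau=\max\{\theta,\sqrt\varepsilon\}$. Up to constants,
$$1/N_*=\varepsilon^{d-1}\tau^{-(d-3)/2}.$$

### C.1 The Upper Bound

**Proof of Theorem 6.1(a).** By scaling $f$, we may assume $|\nabla f|,|\nabla^2f|\le1$. Ellipsoids of diameter at most $1/2$ in the torus have bounded VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability at least $1-\varepsilon$ the labels meet every such ellipsoid of volume at least $c_1/N_*$. The constant $c_1$ can be made as small as we need by increasing $C$.

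Suppose that $m=\max(u-f)>\varepsilon$; the other sign is symmetric. By the maximum principle, $m\le\sqrt d$. Choose coordinates in which the maximum is at $0$ and $\nabla f(0)=ge_1$. For a small constant $c_0$, put
$$\alpha^2=\min\{1,\max\{\theta,\sqrt m\}\},\qquad r=c_0\min\{\sqrt m,\ m/(g\theta)\}.$$
Since $\alpha^2\le\tau\sqrt{m/\varepsilon}$, we have
$$m^{d-1}\alpha^{-(d-3)}\ge c/N_*. \tag{10}$$

*Step 1: each label lowers the error on an ellipsoid.* Let $y$ be a label with $|y|\le2\sqrt m$. On $B(y,4r)$ we have $|\nabla f-ge_1|\le3\sqrt m$. With $b=1-(d-1)\theta\in[1/d,1)$, the function
$$\psi(x)=f(y)+\big(4r(g+3\sqrt m)+m\big)\big(|x-y|/4r\big)^b$$
is $p$-harmonic away from $y$. It dominates $f$ on the ball and $f+m$ on its boundary. So $u\le\psi$ on the ball.

Suppose $\|x-y-2re_1\|_\alpha\le r$. Then $k=|x-y|/(4r)$ lies in $[1/4,3/4]$, so $k^b-k\le C\theta$. Also $|x-y|-(x-y)_1\le\alpha^2r$. It follows that
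$$u(x)-f(x)\le(3/4)^{1/d}m+Cgr\alpha^2+24r\sqrt m\le\big((3/4)^{1/d}+Cc_0\big)m.$$
Fix $c_0$ small enough that, for some $\beta_0>0$,
$$u\le f+(1-\beta_0)m\quad\text{wherever }\|x-y-2re_1\|_\alpha\le r. \tag{11}$$
We also take $c_0$ small enough that the ellipsoids in which we seek labels below have diameter at most $1/2$.

*Step 2: the case $g\theta\le\sqrt m$.* Here $r=c_0\sqrt m$. The ellipsoid $\{y:\|y+2re_1\|_\alpha\le r\}$ has volume
$$cm^{d/2}\alpha^{d-1}\ge cm^{d-1}\alpha^{-(d-3)},$$
because $\alpha^2\ge c\sqrt m$. By (10), it contains a label. Then (11) at $x=0$ contradicts the definition of $m$.

*Step 3: the case $g\theta>\sqrt m$.* Here $\alpha^2=\theta$ and $r=c_0m/(g\theta)$. Let $\beta_1\le\beta_0/2$ be a small constant, and define $r_1$ by
$$r_1^d=\beta_1mr^{d-2}/20.$$
The ellipsoid $\{y:\|y+2re_1\|_\alpha\le r_1\}$ has volume at least $cm^{d-1}\theta^{-(d-3)/2}$, so it contains a label $y$. Put $z=y+2re_1$ and $s(x)=\|x-z\|_\alpha$. By (11), we have $r<s(0)\le r_1$.

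On the annulus $r\le s\le2r_1$, define
$$\Phi(s)=\beta_1m\big[(r/s)^{d-2}+(r/s)^{d-1}\big],$$
$$\psi=f(0)+gx_1+5r_1^2+m-\Phi(s)+\Phi(2r_1).$$
Since $|x|\le3r_1$ there, we have $\psi\ge f+(1-\beta_0)m$ throughout, and $\psi\ge f+m$ on the outer boundary. By (11), $\psi\ge u$ on both boundaries and at the labels.

We check that $\mathcal L\psi<0$. Regard $\Phi$ as a radial function of $S(x-z)$. Its derivatives in that variable satisfy
$$|\nabla\Phi|\le C\beta_1g\theta\,\frac rs,\qquad|\nabla^2\Phi|\le C\beta_1m\frac{r^{d-2}}{s^d},\qquad\Delta\Phi=(d-1)\beta_1m\frac{r^{d-1}}{s^{d+1}}.$$
For $q=\nabla\psi=ge_1-S\nabla\Phi$, the first bound gives $q\neq0$ and $|S\hat q-e_1|\le C\beta_1r/s$. Since $S\mathcal A(e_1)S=I$, we get $S\mathcal A(q)S=I+O(\beta_1r/s)$. Hence, for small $\beta_1$,
$$\mathcal L\psi=-\operatorname{tr}\big(S\mathcal A(q)S\,\nabla^2\Phi\big)\le\big(-(d-1)+C\beta_1\big)\beta_1m\frac{r^{d-1}}{s^{d+1}}<0.$$

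Comparison gives $f(0)+m\le\psi(0)$, and so $\Phi(r_1)-\Phi(2r_1)\le5r_1^2$. On the other hand,
$$\Phi(r_1)-\Phi(2r_1)\ge\tfrac12\beta_1m(r/r_1)^{d-2}=10r_1^2.$$
This is a contradiction. ∎

### C.2 The Lower Bounds

**Proof of Theorem 6.1(b).** For each $\theta\in[0,1/d]$, there is a point with $\nabla f\ne0$ and $\mathcal Lf>0$. For $\theta>0$, this follows from $\int\Delta_pf=0$ and $\int f\Delta_pf=-\int|\nabla f|^p<0$. For $\theta=0$, apply the gradient flow argument of Appendix A to $-f$. By compactness in $\theta$, there is $c_0>0$ such that every $\theta$ has a ball $B_0$ of radius $c_0$ on whose double
$$|\nabla f|\ge c_0,\qquad\mathcal Lf\ge c_0.$$

Suppose $\|u-f\|_\infty\le\varepsilon$. Put $\alpha^2=\tau$ and $L=A\sqrt\varepsilon$, for a large constant $A$. For $x\in B_0$, take the first axis along $\nabla f(x)$ and let
$$E_x=\{x+z:\|z\|_\alpha\le L\}.$$
We claim that
$$|X\cap E_x|\ge c(\tau/\sqrt\varepsilon)^{d-2}. \tag{12}$$

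The claim implies the theorem. The direction of $\nabla f$ changes by $O(L)=O(\alpha)$ over a distance $L$. So each label belongs to $E_x$ for a set of points $x$ of volume at most $CL^d\alpha^{d-1}$. Integrating (12) over $B_0$ then gives $|X|\ge c\varepsilon^{-(d-1)}\tau^{(d-3)/2}\ge cN_*$.

*Step 1: $E_x$ contains a label.* Suppose that it does not, and let
$$\psi=f+\varepsilon\big(2-3\|z\|_\alpha^2/L^2\big).$$
Then $\psi\le u$ on $\partial E_x$, and $\psi(x)>u(x)$. Since $\alpha^2\ge\sqrt\varepsilon$, the gradient $q=\nabla\psi$ satisfies
$$|q-\nabla f|=O(\varepsilon^{1/4}),\qquad|q_\perp|\le CL+\frac{6\varepsilon}{\alpha L}\le C\alpha.$$
Hence $\operatorname{tr}(S\mathcal A(q)S)\le C$, where $C$ is independent of $A$ once $\varepsilon$ is small. Therefore
$$\mathcal L\psi\ge c_0-O(\varepsilon^{1/4})-C/A^2>0,$$
which contradicts the comparison principle. This proves (12) when $\theta\le A_2\sqrt\varepsilon$, for any fixed $A_2$.

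*Step 2: the case $\theta>A_2\sqrt\varepsilon$.* Fix $A_1\ge6/c_0$ and take $A_2=\max\{A,2A_1\}$. Then $\alpha^2=\theta$ and $L\le\theta$. Put $r=A_1\varepsilon/\theta\le\sqrt\varepsilon/2$. Let $x+y_1,\dots,x+y_k$ be the labels in $E_x$, and on $E_x$ define
$$\chi=\min\Big\{1,\ 2\big(1-\|z\|_\alpha/L\big),\ \min_i\|z-y_i\|_\alpha/r\Big\},\qquad\psi=f+\varepsilon(3\chi-1).$$
We have $\psi\le u$ at the labels and on $\partial E_x$. So replacing $u$ by $\max\{u,\psi\}$ on $E_x$ gives an admissible competitor. Where $\chi=1$, we have $\psi-u\ge\varepsilon$.

Let $P(q)=|q|^p/p$, and let
$$\mathcal B(q)=P(q)-P(\nabla f)-\nabla P(\nabla f)\cdot(q-\nabla f)\ge0.$$
Minimality of $u$ and integration by parts give
$$0\le\int_{E_x\cap\{\psi>u\}}\big(P(\nabla\psi)-P(\nabla u)\big)\le\int_{E_x}\mathcal B(\nabla\psi)-\int_{E_x}(\psi-u)_+\,\Delta_pf. \tag{13}$$

We bound both integrands in terms of $g=|\nabla f(x)|$, with constants independent of $A$. Since $L\le\theta$ and $L$ is small, we have
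$$\Delta_pf\ge cg^{p-2}/\theta\quad\text{on }E_x.$$

Let $\widehat\nabla$ denote the gradient in the variable $Sz$. Put $\mu=3\varepsilon|\widehat\nabla\chi|$, which is at most $3\theta/A_1$, and let $\zeta=\nabla\psi-\nabla f$. Then $|\zeta_1|\le\mu$ and $|\zeta|\le\mu/\sqrt\theta\le c_0/2$. Every $q$ on the segment from $\nabla f$ to $\nabla\psi$ therefore satisfies
$$|q|\ge c_0/2,\qquad q_1=g+O(\theta),\qquad|q_\perp|=O(\sqrt\theta).$$
It follows that $|q|^{p-2}\le Cg^{p-2}$ and $|\hat q\cdot\zeta|\le C\mu$. Since
$$\nabla^2P(q)(\zeta,\zeta)=|q|^{p-2}\big(|\zeta|^2+(p-2)(\hat q\cdot\zeta)^2\big),$$
we obtain $\mathcal B(\nabla\psi)\le Cg^{p-2}\mu^2/\theta$.

The factor $g^{p-2}/\theta$ cancels in (13). With volumes measured in the variable $Sz$, what remains is
$$\operatorname{vol}\{\chi=1\}\le C\varepsilon\int|\widehat\nabla\chi|^2.$$
Consequently,
$$(L/2)^d-kr^d\le C\varepsilon\big(L^{d-2}+kr^{d-2}\big).$$
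For large $A$, the term $C\varepsilon L^{d-2}$ is at most half of $(L/2)^d$. Since $r^2\le\varepsilon$, we conclude that
$$k\ge\frac{cL^d}{\varepsilon r^{d-2}}\ge c(\theta/\sqrt\varepsilon)^{d-2}.$$
This proves (12). ∎

**Proof of Proposition 6.2.** The open set $\{|\nabla f|<K\}$ contains all the minimum points of $f$. If $\Delta f\le0$ throughout this set, the strong minimum principle would make $f$ constant. So there is a ball on whose double $\Delta f\ge c_0$ and $|\nabla f|\le K-c_0$, for some $c_0>0$.

Suppose $\|w-f\|_\infty\le\varepsilon$ with $\varepsilon$ small. Choose two points at distance $\sqrt\varepsilon$ in a steepest direction of $f$. Comparing the values of $w$ at them shows that its Lipschitz constant is at least $K-C\sqrt\varepsilon$.

Now repeat Step 2 with $p=2$ and $\theta=\alpha=1$. Since $|\nabla\psi|\le K-c_0/2$ on $E_x$, the competitor has no larger Lipschitz constant than $w$, so it is admissible. Here $\mathcal B(\nabla\psi)=|\zeta|^2/2$, and no lower bound on $|\nabla f|$ is needed. We obtain (12) with $\tau=1$. Integrating over $x$ gives $|X|\ge c\varepsilon^{-(d-1)}$. ∎
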